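\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title[Multilevel optimization for box-constrained tomography]{Multilevel Optimization for Box-Constrained Planar Tomography: A Resolution-Independent Rate under Sufficient Sampling or Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

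\begin{document}

\begin{abstract}
We consider the reconstruction of an image with $n=N^2$ pixels from $p$ equispaced parallel-beam views with detector width $\delta$, under arbitrary bounds on the pixels. The Hessian of the objective is assumed to lie within a factor $\kappa$ of that of least squares with a quadratic gradient penalty of weight $\nu\in[0,1]$. Let $\tau=1/p+\delta$. If $\tau N$ is below an absolute constant, or if $\nu\ge\tau^3$, our multilevel method reduces the error by a factor $\varepsilon$ in $O(\sqrt\kappa\log(2/\varepsilon))$ iterations from any feasible point. An iteration costs one gradient and $O(n\log^4n\log 2\kappa)$ further operations. For smaller $\nu>0$ the same holds with $\kappa(1+\tau^3/\nu)$ in place of $\kappa$. In contrast, single-level methods such as L-BFGS need $\Omega(N^{1/4})$ gradients in the worst case for fully sampled least squares, even without bounds. For binary images of bounded perimeter and exact data, a variant attains the $L^1$ error $O(\tau\log(e/\tau))$ in $O(\log(e/\tau))$ iterations without any regularizer. The main tool is a box-constrained coarse model that couples all grids and can be minimized exactly.
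\end{abstract}

\maketitle

\section{Introduction}

We study reconstruction problems
\begin{equation}\label{eq:problem}
\min_{y\in\C}f(y),\qquad \C=\{y:\ l\le y\le u\},
\end{equation}
where $y$ is an image with $n=N^2$ pixels. The model objective is
\begin{equation}\label{eq:model}
f(y)=\tfrac12\|Ay-b\|^2+\lambda L_\rho(Dy),\qquad L_\rho(a)=\sum_i\Big(\sqrt{\rho^2+a_i^2}-\rho\Big),
\end{equation}
where $A$ is a parallel-beam projection and $D$ takes differences of adjacent pixels.

Vanmaele, Elshiaty and Petra \cite{VEP} applied the geometric coarse model of Nash \cite{Nash} to tomography and observed fast initial convergence. They proved a linear rate for unconstrained strongly convex problems. That rate is no better than the one assumed for the fine-grid method, and they left the box-constrained case open. The question behind their work is whether a hierarchy of grids can make the number of iterations independent of the resolution, in the presence of bounds and at little extra cost.

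The operator $A^*A$ acts roughly as the Fourier multiplier $1/|\xi|$, and $D^\top D$ as $|\xi|^2$. Without bounds, this suggests a preconditioner. With bounds, each preconditioned step is a quadratic program as ill-conditioned as the original problem. For fully sampled least squares the condition number is of order $N$. The standard bound for accelerated projected gradients, applied to either problem, is then $\sqrt N$ iterations per digit, which amounts to at least $n^{5/4}$ operations. We solve this quadratic program in nearly linear time, uniformly in the bounds and in the weight of the regularizer.

\head{Related work.}
The coarse boxes we use go back to \cite{GM,GMTW}. Multilevel methods for composite and Bregman problems are analyzed in \cite{MAGMA,MGProx,EP}. To our knowledge, none of these analyses gives a resolution-independent rate for tomography. Fourier preconditioners for unconstrained reconstruction appear in \cite{Clinthorne,FB}. Toeplitz structure lowers the cost of a gradient \cite{DB}, and it is combined with coarse-to-fine initialization in \cite{KD}. Gradient sliding \cite{Kovalev} saves expensive gradients, but its number of inner steps grows with the condition number. For bound-constrained control problems, \cite{DS} preconditions the linear systems of a semismooth Newton method.

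More is known for the Laplacian. Multigrid methods for planar obstacle problems have global polylogarithmic rates \cite{Tai,Badea}; see \cite{Sharp} for sharp estimates. Chen, Peng and Wang \cite{CPW} minimize graph Laplacian forms under sign constraints in nearly linear time, by elimination on trees inside an inexact accelerated method. We use the same outer structure. These results do not cover $A^*A$, which is dense, has negative order and has nonnegative off-diagonal entries.

Several of our ingredients are classical. They are the Sobolev estimates for the Radon transform \cite{Natterer}, the logarithmic loss of piecewise constants in $H^{-1/2}$ \cite{Oswald}, Tai's decomposition by local minima \cite{Tai}, and parametric elimination for quadratic allocation problems \cite{Tamir,HH}. The new element is to couple the coarse corrections of all levels through their \emph{masses} on a quadtree. This places the operators of order $-1$ and $2$, together with the bounds, in one exactly solvable model.

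\head{Contribution and organization.}
Section~\ref{sec:ml} defines the problem class and the coarse model. Section~\ref{sec:rate} contains the main result, Theorem~\ref{thm:main}. It gives a global linear rate for \eqref{eq:problem} when the Hessian of $f$ is comparable to that of regularized least squares. The rate is independent of $N$ and of the box if the data are fully sampled or the regularizer suppresses the scales that the data do not resolve. The loss is explicit otherwise. Section~\ref{sec:tomo} derives a nearly linear total running time for an ideal detector, a lower bound for single-level methods, and a guarantee for undersampled binary images. Longer proofs are in the Appendix.

\head{Basic notation.}
Let $\Omega=(0,1)^2$, $N=2^J$ with $J\ge1$, $h_\ell=2^{-\ell}$ and $h=h_J$. The grid $\Q_\ell$ divides $\Omega$ into square \emph{cells} of side $h_\ell$. The cells of $\Q_J$ are the pixels. The space $V$ consists of the functions that are constant on pixels and vanish outside $\Omega$. The map $\Pi_\ell$ replaces $v$ by its mean $v_Q$ on each $Q\in\Q_\ell$, and by zero outside $\Omega$. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the $L^2$ product and norm, which define gradients and adjoints on $V$, and $|\cdot|_2$ for the Euclidean norm. The vector $Dy$ lists the unscaled differences of adjacent pixels. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. Operations are counted in exact real arithmetic.

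\section{Multilevel Optimization}\label{sec:ml}

\noindent\textbf{Problem class.}
Let $e_\vartheta=(\cos\vartheta,\sin\vartheta)$ and $R_\vartheta y(s)=\int y(se_\vartheta+te_\vartheta^\perp)\,dt$. Fix $p\ge2$ and $\delta\in[0,\frac12]$. Let $E_\delta$ average a function on $\R$ over the detector bins $[i\delta,(i+1)\delta)$, and let $E_0$ be the identity. We set
\[
Ay=\big(E_\delta R_{j\pi/p}\,y\big)_{j=0}^{p-1},\qquad \|b\|^2=\frac1p\sum_j\|b_j\|_{L^2(\R)}^2,\qquad \tau=\frac1p+\delta\le1 .
\]
For $\delta>0$ this is the usual strip model. Given $\mu\ge0$ and $\nu\in[0,1]$, put
\[
\|d\|_H^2=\|Ad\|^2+\mu\|d\|^2+\nu|Dd|_2^2 .
\]

\begin{assumption}\label{asu}
The set $\C\subset V$ is a nonempty box, whose bounds may vary from pixel to pixel and may be infinite. The function $f$ is twice continuously differentiable near $\C$, and for some $\kappa\ge1$,
\[
\kappa^{-1}\|d\|_H^2\le\la d,\nabla^2f(y)d\ra\le\|d\|_H^2\qquad(y\in\C,\ d\in V).
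\]
\end{assumption}

\head{Multilevel metric.}
Let $G_\ell$ be convolution with $h_\ell^{-2}1_{[0,h_\ell]^2}$, and define
\begin{equation}\label{eq:M}
\|d\|_M^2=\la d,Md\ra=\sum_{\ell=0}^Jh_\ell\|G_\ell d\|^2+(h+\tau+\mu)\|d\|^2+\nu|Dd|_2^2 .
\end{equation}
The function $G_\ell d$ is piecewise bilinear, and running sums give its nodal values in $O(n)$ operations. A product with $M$ therefore costs $O(nJ)$.

\begin{lemma}\label{lem:metric}
There are absolute constants $c_0\in(0,1)$ and $\gamma_0\ge1$ with the following property. Let
\begin{equation}\label{eq:Theta}
\Theta=1\quad\text{if }\tau\le c_0h,\qquad\qquad \Theta=1+\frac{\tau^3}{\nu+\mu\tau^2}\quad\text{otherwise}.
\end{equation}
Then $\|d\|_H^2\le\gamma_0\|d\|_M^2$ for all $d\in V$. If $\Theta<\infty$, then also $\|d\|_M^2\le\gamma_0\Theta\|d\|_H^2$.
\end{lemma}

We call the data \emph{fully sampled} if $\tau\le c_0h$. It remains to minimize over $\C$ a quadratic function $q$ with Hessian $M$.

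\head{Coarse variables.}
Let $\ell_*$ be the smallest $\ell\in\{1,\dots,J\}$ with $(h_\ell+\tau+\mu)h_\ell^2\le\nu$, and let $\ell_*=J$ if there is none. The regularizer dominates on finer levels. Put
\[
h_*=h_{\ell_*},\qquad \sigma=\nu+(h_*+\tau+\mu)h_*^2 .
\]
Index the pixels by $(k_1,k_2)\in\{0,\dots,N-1\}^2$. For $\ell_*\le\ell\le J$ and $i\in\{0,\dots,2^\ell\}^2$, let $\varphi_{\ell,i}\in V$ have the pixel values
\[
\big(1-|2^{\ell-J}k_1-i_1|\big)_+\big(1-|2^{\ell-J}k_2-i_2|\big)_+ .
\]
Discard the functions that vanish identically. There remain $O(n)$ indices $a=(\ell,i)$. Let $\omega_a$ be the union of the pixels on which $\varphi_a>0$, and let $c_a=\int\varphi_a$. For a vector $x=(x_a)$ with level blocks $x_\ell$, set
\[
T_\ell x_\ell=\sum_ix_{\ell,i}\varphi_{\ell,i},\qquad Tx=\sum_{\ell=\ell_*}^JT_\ell x_\ell .
\]
Thus $T_\ell$ is bilinear prolongation. Assign to each $a$ a cell $Q(a)\in\Q_{\ell_*}$ that shares a pixel with $\omega_a$. The \emph{mass} of $x$ in a cell $Q$ of level at most $\ell_*$ is
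\[
m_Q(x)=\sum_{a:\,Q(a)\subseteq Q}c_ax_a .
\]

\head{Box constrained coarse model.}
Define
\begin{equation}\label{eq:star}
\|x\|_*^2=\sigma|x|_2^2+\sum_{\ell=0}^{\ell_*}\sum_{Q\in\Q_\ell}h_\ell^{-1}m_Q(x)^2 .
\end{equation}
With the absolute constant $\gamma_1$ of Lemma~\ref{lem:stable} below, the model at $w\in\C$ is
\begin{equation}\label{eq:coarse}
\begin{gathered}
\min_{x\in X(w)}\ \psi(x):=\la\nabla q(w),Tx\ra+\frac{\gamma_1}2\|x\|_*^2,\\
X(w)=\Big\{x:\ \max_{\omega_a}(l-w)\le x_a\le\min_{\omega_a}(u-w)\ \text{ for all }a\Big\}.
\end{gathered}
\end{equation}
On each level the model is first-order coherent, and its bounds are those of \cite{GM,GMTW,VEP}. The term $h_\ell^{-1}m_Q^2$ is, up to a constant, the energy of a mass $m_Q$ spread over $Q$ under the kernel $1/|z|$. Through these terms the coarsest grids restrain the smooth part of a step. They do so even when active bounds shrink all coarse boxes to a point.

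The functions $\varphi_{\ell,i}$ of one level form a partition of unity on $\Omega$. Hence $x\in X(w)$ implies $w+T_\ell x_\ell\in\C$ for each $\ell$. There are at most $J$ levels, so
\begin{equation}\label{eq:feasible}
w+J^{-1}Tx\in\C\qquad\text{for all }x\in X(w).
\end{equation}

\begin{lemma}\label{lem:solve}
The model \eqref{eq:coarse} can be assembled and solved exactly in $O(nJ)$ operations.
\end{lemma}

\begin{proof}
Each pixel lies in at most four sets $\omega_a$ per level. Thus $X(w)$ and the numbers $g_a=\la\nabla q(w),\varphi_a\ra/\gamma_1$ cost $O(nJ)$. Let $\xi_a(t)$ be the projection of $-(g_a+c_at)/\sigma$ onto the interval allowed for $x_a$, and let $h_Q$ be the side of $Q$. The optimality conditions of the strictly convex problem \eqref{eq:coarse} are
\begin{equation}\label{eq:kkt}
x_a=\xi_a(t_{Q(a)}),\qquad t_Q=t_{Q'}+m_Q(x)/h_Q,
\end{equation}
where $Q'$ is the parent of $Q$, and $t_{Q'}=0$ if $Q=\Omega$.

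We construct continuous, nonincreasing, piecewise linear functions $F_Q$ from the leaves upward. For $Q\in\Q_{\ell_*}$ let $F_Q=\sum_{Q(a)=Q}c_a\xi_a$. Given $F_Q$, the map $t\mapsto t-F_Q(t)/h_Q$ is an increasing bijection of $\R$. Call its inverse $U_Q$. For a coarser cell $R$, let $F_R=\sum F_Q\circ U_Q$, summed over the four children $Q$ of $R$. Then pass downward, setting $t_Q=U_Q(t_{Q'})$ and $x_a=\xi_a(t_{Q(a)})$. Induction from the leaves gives $m_Q(x)=F_Q(t_Q)$, so \eqref{eq:kkt} holds.

Each $\xi_a$ has at most two breakpoints, and sorting them at the leaves costs $O(n\log n)$. The breakpoints of $F_Q\circ U_Q$ are the images of those of $F_Q$ under $U_Q^{-1}$, in the same order. Each further level thus merges sorted lists of total length $O(n)$.
\end{proof}

\head{The method.}
A \emph{cycle} for $q$ replaces $w$ by $w+J^{-1}T\hat x$, where $\hat x$ solves \eqref{eq:coarse}. Algorithm~\ref{alg} uses these cycles inside Nesterov's method \cite{Nesterov}. The constant $\gamma_2$ also comes from Lemma~\ref{lem:stable}.

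\begin{algorithm}[h]
\DontPrintSemicolon
Choose $y_0=z_0\in\C$. Set $\alpha=1/(\gamma_0\kappa\Theta)$ and $\theta=\sqrt{\alpha/\gamma_0}$.\;
\For{$k=0,1,2,\dots$}{
$w_k=(y_k+\theta z_k)/(1+\theta)$ and $\bar z_k=\theta w_k+(1-\theta)z_k$.\;
$q_k(z)=\frac\theta\alpha\la\nabla f(w_k),z\ra+\frac12\|z-\bar z_k\|_M^2$.\tcc*{one gradient}
Obtain $z_{k+1}$ by $\lceil\gamma_1\gamma_2J^3\log(108/\theta^2)\rceil$ cycles for $q_k$, starting at $y_k$.\;
$y_{k+1}=(1-\theta)y_k+\theta z_{k+1}$.\;
}
\caption{Multilevel optimization with mass coupling}\label{alg}
\end{algorithm}

\section{Rate of Convergence}\label{sec:rate}

\noindent\textbf{Sufficient decrease.}
The model norm controls the prolonged step, and every feasible step is represented in the model with only a logarithmic loss.

\begin{lemma}\label{lem:stable}
There are absolute constants $\gamma_1,\gamma_2\ge1$ such that:
\begin{enumerate}
\item[(i)] $\|Tx\|_M^2\le\gamma_1J\|x\|_*^2$ for all $x$.
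\item[(ii)] If $w$ and $w+d$ lie in $\C$, then $d=Tx$ for some $x\in X(w)$ with $\|x\|_*^2\le\gamma_2J^2\|d\|_M^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Decrease by one cycle]\label{thm:cycle}
Let $\mu\ge0$ and $\nu\in[0,1]$. Let $q$ be a quadratic function with Hessian $M$, and let $\hat w$ minimize it over a box $\C$. One cycle costs $O(n\log n)$ operations and maps any $w\in\C$ to a point $w^+\in\C$ with
\[
q(w^+)-q(\hat w)\le\Big(1-\frac1{\gamma_1\gamma_2J^3}\Big)\big(q(w)-q(\hat w)\big).
\]
\end{theorem}

\begin{proof}
Feasibility and cost follow from \eqref{eq:feasible} and Lemma~\ref{lem:solve}. By Lemma~\ref{lem:stable}(i),
\[
q(w^+)-q(w)=\frac1J\Big(\la\nabla q(w),T\hat x\ra+\frac1{2J}\|T\hat x\|_M^2\Big)\le\frac{\psi(\hat x)}J .
\]
Let $x$ represent $d=\hat w-w$ as in Lemma~\ref{lem:stable}(ii), and let $t=1/(\gamma_1\gamma_2J^2)$. Since $0\in X(w)$, we have $tx\in X(w)$. Therefore
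\[
\psi(\hat x)\le\psi(tx)\le t\la\nabla q(w),d\ra+\tfrac t2\|d\|_M^2=t\big(q(\hat w)-q(w)\big).\qedhere
\]
\end{proof}

\head{Linear rate of convergence.}
We write $f_*=\min_\C f$.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumption~\ref{asu} holds and that $\Theta$ in \eqref{eq:Theta} is finite. For every $y_0\in\C$, the iterates of Algorithm~\ref{alg} lie in $\C$ and satisfy
\[
f(y_k)-f_*\le2\Big(1-\frac1{2\gamma_0\sqrt{\kappa\Theta}}\Big)^k\big(f(y_0)-f_*\big).
\]
An iteration costs one gradient of $f$ and $O(n\log^4n\,\log(2\kappa\Theta))$ further operations.

In particular, if $\tau\le c_0h$ or $\nu+\mu\tau^2\ge\tau^3$, then $O(\sqrt\kappa\log(2/\varepsilon))$ gradients reduce the error by a factor $\varepsilon\in(0,1)$. The implied constant does not depend on $N$, $p$, $\delta$, $\mu$, $\nu$ or the box.
\end{theorem}

\begin{remark}
Nothing is assumed about the active set or about strict complementarity. The condition $\nu\ge\tau^3$ says that the smoothing length $\nu^{1/3}$ of the regularizer is at least the sampling length $\tau$.
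\end{remark}

\head{Without strong convexity.}
Undersampled problems without regularization still have a fast initial phase. The cost is logarithmic until the error reaches $\tau$.

\begin{corollary}\label{cor:convex}
Suppose that Assumption~\ref{asu} holds, possibly with $\mu=\nu=0$, and that $\C\subseteq[0,1]^n$. A point $y\in\C$ with $f(y)-f_*\le\varepsilon$ can be found with
\[
O\Big(\sqrt{\kappa(1+\tau/\varepsilon)}\,\log\big(2+(f(y_0)-f_*)/\varepsilon\big)\Big)
\]
iterations of Algorithm~\ref{alg}, applied to $f+\frac\varepsilon2\|\cdot-y_0\|^2$.
\end{corollary}

\begin{proof}
The added term lies in $[0,\varepsilon/2]$ on $\C$ and vanishes at $y_0$. The new objective satisfies Assumption~\ref{asu} with $\mu+\varepsilon$ in place of $\mu$, so $\Theta\le1+\tau/\varepsilon$. Minimize it to accuracy $\varepsilon/2$.
\end{proof}

\section{Applications to Tomography}\label{sec:tomo}

\noindent\textbf{Objectives.}
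Let $\C\subseteq[0,1]^n$. For $|t|\le1$, the second derivative of $\sqrt{\rho^2+t^2}$ lies between $\rho^2(\rho^2+1)^{-3/2}$ and $1/\rho$. Hence \eqref{eq:model}, with $\rho>0$ and $0\le\lambda\le\rho$, satisfies Assumption~\ref{asu} with
\begin{equation}\label{eq:huber}
\mu=0,\qquad\nu=\lambda/\rho,\qquad\kappa=(1+\rho^{-2})^{3/2}.
\end{equation}
Since $0\le Ay\le\sqrt2$ on $\C$, the Kullback--Leibler objective $\beta\,\mathrm{KL}(Ay+\beta,b)$ with positive data and background $\beta>0$ is also covered, with $\kappa=1+\sqrt2/\beta$. Least squares, with or without quadratic penalties, has $\kappa=1$ on every box.

\head{Total running time.}
A gradient of these objectives takes one projection and one backprojection. For least squares with an ideal detector, a single backprojection suffices for the whole run.

\begin{corollary}\label{cor:time}
Let $\delta=0$ and $\C\subseteq[0,1]^n$, and let $f$ be \eqref{eq:model} with $\rho>0$ and $0\le\lambda\le\rho$. Suppose that $p\ge N/c_0$ or $\lambda\ge\rho p^{-3}$. Given $A^*b$, the error is reduced by a factor $\varepsilon\in(0,1)$ in
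\[
O\big(pN+\sqrt\kappa\log(2\kappa)\;n\log^4n\,\log(2/\varepsilon)\big)
\]
operations in total, where $\kappa$ is given by \eqref{eq:huber}.
\end{corollary}

\begin{proof}
Here $\Theta\le2$. We use Toeplitz structure as in \cite{DB}. The entry of $A^*A$ for two pixels with offset $z$ is proportional to $\sum_ja_j(z\cdot e_{j\pi/p})$, where $a_j$ is the autocorrelation of the $j$th projection of one pixel. This function is piecewise cubic with $O(1)$ pieces and vanishes outside $[-\sqrt2h,\sqrt2h]$. Each view therefore contributes to $O(N)$ offsets, and all entries cost $O(n+pN)$. Each gradient then costs $O(n\log n)$ by the fast Fourier transform.
\end{proof}

\head{Comparison with single-level methods.}
For unconstrained least squares, let $\mathcal K_k=\operatorname{span}\{(A^*A)^iA^*b:0\le i<k\}$. A method that starts at $0$ and moves in the span of its past gradients lies in $\mathcal K_k$ after $k$ gradients. This includes gradient descent, its accelerated versions, conjugate gradients, and L-BFGS with scalar initial matrices.

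\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. If $\tau\le h$ and $k\le cN^{1/4}$, then for some $b\ne0$ in the range of $A$, the function $f(y)=\frac12\|Ay-b\|^2$ satisfies $f\ge f(0)/4$ on $\mathcal K_k$.
\end{proposition}

For fully sampled data, Algorithm~\ref{alg} achieves a larger reduction with $O(1)$ gradients.

\head{Discrete tomography.}
For binary images the box prolongs the fast phase, however few views are taken. We use the method without acceleration. Starting at $y_k$, we obtain $y_{k+1}$ by $\lceil\gamma_1\gamma_2J^3\rceil$ cycles for
\begin{equation}\label{eq:plain}
q(y)=\gamma_0^{-1}\la\nabla f(y_k),y-y_k\ra+\tfrac12\|y-y_k\|_M^2 .
\end{equation}

\begin{theorem}\label{thm:binary}
Let $y^\dagger\in\{0,1\}^n$ have perimeter $\mathrm{Per}=h\sum_i|(Dy^\dagger)_i|$, and put $\Lambda=(1+\mathrm{Per})\log(e/\tau)$. Let $\|b-Ay^\dagger\|\le\eta$, $f(y)=\frac12\|Ay-b\|^2$, $\C=[0,1]^n$ and $\mu=\nu=0$. From any $y_0\in\C$, after $O(\log(e/\tau))$ iterations \eqref{eq:plain}, all iterates satisfy
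\[
\|y_k-y^\dagger\|_{L^1}\lesssim\sqrt\Lambda\,\eta+\Lambda\tau .
\]
An iteration costs one gradient and $O(n\log^4n)$ further operations.
\end{theorem}

\begin{remark}
Rounding $y_k$ misclassifies at most a fraction $2\|y_k-y^\dagger\|_{L^1}$ of the pixels. For sets in the continuum, the order $1/p$ cannot be improved. The even and the odd vertices of a suitably rotated regular $2p$-gon have the same $p$ projections, a classical switching configuration. Discs of radius $\asymp1/p$ at these vertices give two sets of bounded perimeter with equal data and $L^1$ distance $\asymp1/p$.
\end{remark}

\section{Conclusion}

Coupling box-constrained coarse models through their masses gives a resolution-independent rate for planar parallel-beam tomography with nearly linear overhead, under Assumption~\ref{asu} and sufficient sampling or regularization. With few views and a weak regularizer, as in the experiments of \cite{VEP}, the factor $\sqrt\Theta$ remains at high accuracy. Corollary~\ref{cor:convex} and Theorem~\ref{thm:binary} describe the fast initial phase of our method in that regime. The analysis does not cover nonsmooth total variation, the Kullback--Leibler objective without background, or three dimensions. We have not optimized the constants or the logarithms, and we report no numerical experiments.

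\appendix
\section{Proofs}

With the unitary Fourier transform on $\R^2$, let $\|v\|_\pm^2=\int(1+|\xi|)^{\pm1}|\hat v|^2\,d\xi$. These are dual norms on $H^{\pm1/2}(\R^2)$, and
\[
\|v\|_+^2\asymp\|v\|^2+\iint\frac{|v(z)-v(z')|^2}{|z-z'|^3}\,dz\,dz' .
\]
For a cell $Q$, let $Q^*$ be the concentric square with five times its side. The following estimates are of a standard kind; compare \cite{Oswald}.

\begin{lemma}\label{lem:sob}
\leavevmode
\begin{enumerate}
\item[(a)] $\sum_{\ell=0}^Jh_\ell^{-1}\sum_{Q\in\Q_\ell}\int_{Q^*}|v-v_Q|^2\lesssim\|v\|_+^2$.
\item[(b)] For $d\in V$ we have $h_\ell\|d\|^2\lesssim\|d\|_-^2+h_\ell\|d-\Pi_\ell d\|^2$ and $\|d-\Pi_\ell d\|\lesssim h_\ell|Dd|_2$. In particular, $h\|d\|^2\lesssim\|d\|_-^2$.
\item[(c)] If $\|v\|^2\le B$ and $\|v(\cdot+z)-v\|^2\le B|z|$ for all $z$, then for $d\in L^2$ and $t\in(0,1]$,
\[
\la v,d\ra^2\lesssim B\log(e/t)\big(\|d\|_-^2+t\|d\|^2\big).
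\]
\item[(d)] For $d\in V$ we have $h_\ell\|\Pi_\ell d\|^2\lesssim J\|d\|_-^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Jensen's inequality gives $\int_{Q^*}|v-v_Q|^2\le h_\ell^{-2}\int_{Q^*}\int_Q|v(z)-v(z')|^2$. A pair $(z,z')$ occurs at most once per level, and only if $h_\ell\ge|z-z'|/5$. The sum of $h_\ell^{-3}$ over these levels is $\lesssim|z-z'|^{-3}$.

(b) The second bound is the discrete Poincar\'e inequality on each cell. For the first, fix a function in $C_c^\infty(\Omega)$ with mean one. Let $v$ be $\Pi_\ell d$ multiplied on each cell of $\Q_\ell$ by a rescaled copy of this function. Then $\|v\|\lesssim\|\Pi_\ell d\|$ and $\|v\|_+^2\le\|v\|^2+\|v\|\|\nabla v\|\lesssim h_\ell^{-1}\|\Pi_\ell d\|^2$. The identity $\|\Pi_\ell d\|^2=\la d,v\ra-\la d-\Pi_\ell d,v\ra$ now gives $\|\Pi_\ell d\|\lesssim h_\ell^{-1/2}\|d\|_-+\|d-\Pi_\ell d\|$.

(c) For $|\xi|\ge r$, the mean of $|e^{i\xi\cdot z}-1|^2$ over $|z|\le1/r$ is bounded below by a positive absolute constant. Hence $\int_{|\xi|\ge r}|\hat v|^2\lesssim B\min\{1,1/r\}$. Integration over $0<r<1/t$ yields $\int\min\{1+|\xi|,1/t\}|\hat v|^2\lesssim B\log(e/t)$. Apply the Cauchy--Schwarz inequality.

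(d) The function $v=\Pi_\ell d$ satisfies $\|v(\cdot+z)-v\|^2\le4|z|\|v\|^2/h_\ell$ for shifts along an axis. So (c) applies with $B\asymp\|v\|^2/h_\ell$ and $t=h$. Now use $\la v,d\ra=\|v\|^2$ and (b).
\end{proof}

Let $K$ be convolution with $1/(\pi|z|)$. Its Fourier multiplier is $2/|\xi|$. In polar coordinates one finds the classical identity $\la Ky,y\ra=\frac1\pi\int_0^\pi\|R_\vartheta y\|^2d\vartheta$; see \cite{Natterer}.

\begin{lemma}\label{lem:radon}
For $y\in L^2(\Omega)$ we have $\la Ky,y\ra\asymp\|y\|_-^2$ and $\big|\|Ay\|^2-\la Ky,y\ra\big|\lesssim\tau\|y\|^2$.
\end{lemma}

\begin{proof}
Testing $y$ against a smoothly truncated exponential gives $|\hat y(\xi)|\lesssim\|y\|_-$ for $|\xi|\le1$. Since $1/|\xi|$ is locally integrable, the first claim follows.

Fix an even $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[-2,2]$, and let $\Gamma(s)=\int\chi(t)\cos(st)\,dt$. If the support of $v\in L^2$ has diameter at most $2$, then
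\begin{equation}\label{eq:slice}
\|R_\vartheta v\|^2=\int\chi(t)\la v,v(\cdot+te_\vartheta^\perp)\ra\,dt=\int\Gamma(\xi\cdot e_\vartheta^\perp)|\hat v(\xi)|^2\,d\xi .
\end{equation}
The functions $\Gamma(\xi\cdot e_\vartheta^\perp)$ and $|\Gamma(\xi\cdot e_\vartheta^\perp)|$ are $\pi$-periodic in $\vartheta$. Their variation over a period is at most $\int|\Gamma'|$, because $\xi\cdot e_\vartheta^\perp$ is monotone on a suitable period. Their means over the $p$ angles thus differ from their means over $[0,\pi]$ by $O(1/p)$, uniformly in $\xi$. This proves the second claim for $\delta=0$. Since $\Gamma$ decays rapidly, it also gives
\[
\frac1p\sum_j|\Gamma(\xi\cdot e_{j\pi/p}^\perp)|\lesssim\frac1p+\frac1{|\xi|}.
\]

For $\delta>0$, the map $E_\delta$ is an orthogonal projection, and the variance formula on each bin gives
\[
0\le\|g\|^2-\|E_\delta g\|^2\le\frac1{2\delta}\int_{-\delta}^{\delta}\|g(\cdot+s)-g\|^2\,ds .
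\]
Take $g=R_\vartheta y$ and apply \eqref{eq:slice} to $v=y(\cdot+se_\vartheta)-y$. Averaged over the $p$ angles, the right side is at most a constant times
\[
\int\Big(\frac1p+\frac1{|\xi|}\Big)\min\{4,\delta^2|\xi|^2\}\,|\hat y|^2\,d\xi\lesssim\tau\|y\|^2.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:metric}}
The sum in \eqref{eq:M} has the multiplier
\[
s(\xi)=\sum_{\ell=0}^Jh_\ell\operatorname{sinc}^2(h_\ell\xi_1/2)\operatorname{sinc}^2(h_\ell\xi_2/2),\qquad\operatorname{sinc}t=\frac{\sin t}t .
\]
Its terms are $\lesssim h_\ell\min\{1,(h_\ell|\xi|)^{-2}\}$, so $s(\xi)\lesssim1/(1+|\xi|)$. If $|\xi|\le1/h$, the largest $h_\ell$ with $h_\ell|\xi|\le1$ contributes $\gtrsim1/(1+|\xi|)$. Otherwise $h\ge1/(1+|\xi|)$. With Lemma~\ref{lem:sob}(b) and Lemma~\ref{lem:radon}, we obtain for $d\in V$
\begin{equation}\label{eq:equiv}
\|d\|_M^2\asymp\|d\|_-^2+(\tau+\mu)\|d\|^2+\nu|Dd|_2^2\asymp\|d\|_H^2+\tau\|d\|^2 .
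\end{equation}
It remains to show that $\tau\|d\|^2\lesssim\Theta\|d\|_H^2$. The same two lemmas give an absolute constant $C_0\ge1$ with
\[
h_\ell\|d\|^2\le C_0\big(\|Ad\|^2+\tau\|d\|^2+h_\ell\|d-\Pi_\ell d\|^2\big).
\]
Set $c_0=1/(2C_0)$. Whenever $\tau\le c_0h_\ell$, it follows that
\[
\tau\|d\|^2\le\|Ad\|^2+h_\ell\|d-\Pi_\ell d\|^2 .
\]
If $\tau\le c_0h$, take $\ell=J$, and the proof is complete. If $c_0h<\tau\le c_0$, take the finest admissible level. Then $h_\ell\asymp\tau$, and the Poincar\'e inequality gives
\begin{equation}\label{eq:interp}
\tau\|d\|^2\lesssim\|Ad\|^2+\tau^3|Dd|_2^2 .
\end{equation}
This also holds for $\tau>c_0$. Indeed, each component of $Ad$ has integral $\int d$ and support of length at most $3$. So $\|\Pi_0d\|\lesssim\|Ad\|$, while $\|d-\Pi_0d\|\lesssim|Dd|_2$. Combining \eqref{eq:interp} with $\mu\|d\|^2\le\|d\|_H^2$, we get
\[
\tau\|d\|^2\lesssim\big(1+\min\{\tau^3/\nu,\tau/\mu\}\big)\|d\|_H^2\le2\Theta\|d\|_H^2 .
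\]
\qed

\subsection*{Proof of Lemma~\ref{lem:stable}}
For $a=(\ell,i)$, the set $\omega_a$ is a rectangle with sides in $[h_\ell/2,2h_\ell]$, and $c_a\le h_\ell^2$. In particular $\omega_a\subseteq Q(a)^*$. The choice of $\ell_*$, with $\nu\le1$ in the case $\ell_*=1$, gives $\nu\le8(h_*+\tau+\mu)h_*^2$. If $\ell_*<J$, it also gives $\sigma\le2\nu$ and $h_*^3\le\nu$. Lemma~\ref{lem:sob}(b) on level $\ell_*$ and \eqref{eq:equiv} therefore imply, whether or not $\ell_*=J$,
\begin{equation}\label{eq:floor}
h_*\|d\|^2\le\sigma h_*^{-2}\|d\|^2\lesssim\|d\|_M^2\qquad(d\in V).
\end{equation}
Let $Sx\in V$ be constant on each $Q\in\Q_{\ell_*}$ with $\int_QSx=m_Q(x)$. The double sum in \eqref{eq:star} equals
\[
W(x)=\sum_{\ell=0}^{\ell_*}h_\ell\|\Pi_\ell Sx\|^2 .
\]
We write $|x|$ for the vector of absolute values.

\smallskip\noindent\emph{Proof of (i).}
By Jensen's inequality, $\|T_\ell|x_\ell|\|^2\le\sum_ic_{\ell,i}x_{\ell,i}^2\le h_\ell^2|x_\ell|_2^2$. Summing over the levels gives
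\begin{equation}\label{eq:L2}
\|Tx\|\le\|T|x|\|\lesssim h_*|x|_2 .
\end{equation}
The function $\varphi_{\ell,i}$ changes across $O(h_\ell^2/h^2)$ pixel edges, by at most $h/h_\ell$ across each. Every edge involves $O(1)$ functions of one level. Thus $|DT_\ell x_\ell|_2\lesssim|x_\ell|_2$, and so $|DTx|_2^2\lesssim J|x|_2^2$.

Now let $v\in H^{1/2}(\R^2)$. By Lemma~\ref{lem:sob}(a), \eqref{eq:L2} and the bounded overlap of the squares $Q^*$,
\begin{align*}
|\la Tx-Sx,v\ra|&=\Big|\sum_ax_a\int\varphi_a\,(v-v_{Q(a)})\Big|\\
&\le\sum_{Q\in\Q_{\ell_*}}\int_{Q^*}(T|x|)\,|v-v_Q|\lesssim h_*^{3/2}|x|_2\|v\|_+ .
\end{align*}
Put $\Pi_{-1}=0$. For $\ell\ge1$ we have $\|(\Pi_\ell-\Pi_{\ell-1})v\|\le\|v-\Pi_{\ell-1}v\|_{L^2(\Omega)}$. So Lemma~\ref{lem:sob}(a) also gives
\[
|\la Sx,v\ra|=\Big|\sum_{\ell=0}^{\ell_*}\la\Pi_\ell Sx,(\Pi_\ell-\Pi_{\ell-1})v\ra\Big|\lesssim W(x)^{1/2}\|v\|_+ .
\]
By duality, $\|Tx\|_-^2\lesssim W(x)+h_*^3|x|_2^2$. Inserting the three bounds into \eqref{eq:equiv} yields
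\[
\|Tx\|_M^2\lesssim W(x)+\big((h_*+\tau+\mu)h_*^2+J\nu\big)|x|_2^2\le J\|x\|_*^2 .
\]

\smallskip\noindent\emph{Proof of (ii).}
We first decompose an image $d\ge0$ by local minima, following \cite{Tai}. Bilinear refinement gives $\varphi_{\ell-1,j}=\sum_iP_{ij}\varphi_{\ell,i}$, where $P_{ij}\ge0$, $\sum_jP_{ij}=1$ and $\sum_iP_{ij}\le4$. If $P_{ij}>0$, then $\omega_{\ell,i}\subseteq\omega_{\ell-1,j}$. Let $\underline d_a=\min_{\omega_a}d$ and define $x=x(d)$ by
\[
x_{\ell_*,i}=\underline d_{\ell_*,i},\qquad x_{\ell,i}=\sum_jP_{ij}\big(\underline d_{\ell,i}-\underline d_{\ell-1,j}\big)\quad(\ell>\ell_*).
\]
Then $0\le x_a\le\underline d_a$. For $\ell>\ell_*$ we have $T_\ell x_\ell=T_\ell\underline d_\ell-T_{\ell-1}\underline d_{\ell-1}$, so the sum telescopes to $Tx=T_J\underline d_J=d$.

We use the planar discrete Sobolev inequality \cite[Ch.~4]{TW}. On a rectangle $\omega$ of pixels with aspect ratio at most $4$ and at most $N$ pixels per side, it bounds $(\max_\omega d-\min_\omega d)^2$ by $O(1+\log N)$ times the sum of the squared differences of adjacent pixels in $\omega$. Apply it on the sets $\omega_{\ell-1,j}$. Together with Jensen's inequality and bounded overlap, it gives the first of the bounds
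\begin{equation}\label{eq:tai}
|x_\ell|_2^2\lesssim J|Dd|_2^2\quad(\ell>\ell_*),\qquad |x_{\ell_*}|_2^2\lesssim h_*^{-2}\|d\|^2 .
\end{equation}
The second holds because each $\omega_{\ell_*,i}$ has area at least $h_*^2/4$.

For general $d$ with $w,w+d\in\C$, let $x=x(d_+)-x(d_-)$, where $d_\pm\ge0$ are the positive and negative parts. Since $d_+\le u-w$ and $d_-\le w-l$, we have $x\in X(w)$. Moreover $Tx=d$, and $T|x|\le|d|$ pointwise. The bounds \eqref{eq:tai} persist because $|Dd_\pm|_2\le|Dd|_2$. Levels $\ell>\ell_*$ occur only when $\sigma\le2\nu$. With \eqref{eq:floor} we conclude that
\[
\sigma|x|_2^2\lesssim\sigma h_*^{-2}\|d\|^2+J^2\nu|Dd|_2^2\lesssim J^2\|d\|_M^2 .
\]

It remains to bound $W(x)$. Let $R\in\Q_\ell$ with $\ell\le\ell_*$. If $\omega_a$ lies inside $R$, or shares no pixel with $R$, then $a$ contributes equally to $\int_RSx$ and to $\int_RTx$. Every other $\omega_a$ lies in the set $Z_R\subseteq R^*$ of points within maximum-norm distance $2h_*$ of $\partial R$. This set has area $O(h_*h_\ell)$. Since $T|x|\le|d|$,
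\[
\Big|\int_R(Sx-d)\Big|^2\le\Big(\int_{Z_R}|d|\Big)^2\lesssim h_*h_\ell\int_{R^*}d^2 .
\]
Divide by $h_\ell$ and sum over $R$ to get $h_\ell\|\Pi_\ell(Sx-d)\|^2\lesssim h_*\|d\|^2$. Lemma~\ref{lem:sob}(d), \eqref{eq:equiv} and \eqref{eq:floor} now give
\[
W(x)\lesssim\sum_{\ell=0}^{\ell_*}\big(J\|d\|_-^2+h_*\|d\|^2\big)\lesssim J^2\|d\|_M^2 .
\]
\qed

\subsection*{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:metric}, $f$ is $\alpha$-strongly convex and $\gamma_0$-smooth on $\C$ in the norm $\|\cdot\|_M$. Also $\theta=1/(\gamma_0\sqrt{\kappa\Theta})\le1$. Feasibility and the cost follow from Theorem~\ref{thm:cycle}. Let $y_*$ be the minimizer, and put
\[
\Phi_k=f(y_k)-f_*+\tfrac\alpha2\|z_k-y_*\|_M^2 .
\]
Strong convexity gives $\frac\alpha2\|y-y_*\|_M^2\le f(y)-f_*$ on $\C$, so $\Phi_0\le2(f(y_0)-f_*)$. It suffices to prove $\Phi_{k+1}\le(1-\theta/2)\Phi_k$.

Let $g$ be the linearization of $f$ at $w_k$, and let
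\[
r(z)=\theta g(z)+\tfrac\alpha2\|z-\bar z_k\|_M^2 .
\]
This equals $\alpha q_k$ up to an additive constant. Let $\hat z$ minimize $r$ on $\C$. The definitions give $w_k=(1-\theta)y_k+\theta\bar z_k$. Smoothness, $\gamma_0\theta^2=\alpha$ and $g\le f$ then imply
\begin{equation}\label{eq:step}
f\big((1-\theta)y_k+\theta z\big)\le(1-\theta)f(y_k)+r(z)\qquad(z\in\C).
\end{equation}
In particular $G:=(1-\theta)f(y_k)+r(\hat z)-f_*\ge0$. Next, $g(y_*)\le f_*-\frac\alpha2\|y_*-w_k\|_M^2$ and convexity of the squared norm give
\[
r(y_*)\le\theta f_*+(1-\theta)\tfrac\alpha2\|y_*-z_k\|_M^2 .
\]
Put $B=\frac\alpha2\|\hat z-y_*\|_M^2$. Since $r(\hat z)+B\le r(y_*)$, we obtain $G+B\le(1-\theta)\Phi_k$.

We now bound the inner error $\epsilon=r(z_{k+1})-r(\hat z)$. The point $\bar z_k$ lies between $y_k$ and $z_k$, so
\[
\tfrac\alpha2\|y_k-\bar z_k\|_M^2\le\alpha\|y_k-y_*\|_M^2+\alpha\|z_k-y_*\|_M^2\le2\Phi_k .
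\]
With $G\ge0$, this gives $r(y_k)-r(\hat z)\le f(y_k)-f_*+2\Phi_k\le3\Phi_k$. By Theorem~\ref{thm:cycle}, $\epsilon\le\theta^2\Phi_k/36$. Finally, $\frac\alpha2\|z_{k+1}-\hat z\|_M^2\le\epsilon$ and \eqref{eq:step} yield
\[
\Phi_{k+1}\le G+\epsilon+(\sqrt B+\sqrt\epsilon)^2\le(1-\theta)\Phi_k+2\epsilon+2\sqrt{\epsilon\Phi_k}\le(1-\theta/2)\Phi_k .
\]
\qed

\subsection*{Proof of Proposition~\ref{prop:lower}}
The claim is trivial for $k=0$. By decreasing $c$, we may therefore assume that $N$ is large. We first show that the small eigenvalues of $A^*A$ on $V$ are closely spaced.

Fix $\zeta\in C_c^\infty(\Omega)$ with $\|\zeta\|=1$, and let $v(z)=\zeta(z)e^{irz_1}$ with $r\ge1$. Put $\xi_0=(r,0)$. The Fourier transform of $Kv-\frac2rv$ is $(2/|\xi|-2/r)\hat\zeta(\xi-\xi_0)$. On $|\xi|\ge r/2$ the first factor is at most $4|\xi-\xi_0|/r^2$ in modulus, so this part has $L^2$ norm $O(r^{-2})$. The remaining part has $L^1$ norm $O(r^{-2})$ by the rapid decay of $\hat\zeta$. Thus $\|Kv-\frac2rv\|_{L^2(\Omega)}\lesssim r^{-2}$.

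The operator $\nabla K$ has a bounded multiplier. By the Poincar\'e inequality, $(I-\Pi_J)K$ and its adjoint $K(I-\Pi_J)$ have norm $O(h)$ on $L^2(\Omega)$. By Lemma~\ref{lem:radon}, $A^*A-\Pi_JK$ has norm $O(h)$ on $V$. Hence
\[
\big\|(A^*A-\tfrac2r)\Pi_Jv\big\|\lesssim r^{-2}+h,\qquad\|\Pi_Jv\|\ge1-O(rh).
\]
For a suitable absolute constant $C_1$, every number $2/r\in[C_1h,\sqrt h]$ is therefore within $O(h)$ of an eigenvalue. So there is an absolute constant $C_2$ such that every point of $[0,\sqrt h]$ is within $C_2h$ of an eigenvalue in $(0,\sqrt h]$.

Let $\phi$ be a real polynomial of degree at most $k$ with $\phi(0)=1$, and let $m\ge1$ be the maximum of $|\phi|$ on $[0,\sqrt h]$. Markov's inequality gives $|\phi'|\le2k^2m/\sqrt h$ on this interval. At some positive eigenvalue we thus have $|\phi|\ge m(1-2C_2k^2\sqrt h)\ge\frac12$, provided $c$ is small.

Let $\lambda_i$ be the positive eigenvalues, with orthonormal eigenvectors $v_i$. As in \cite{GG}, the minimax theorem gives weights $s_i\ge0$ with sum one such that $\sum_is_i\phi(\lambda_i)^2\ge\frac14$ for all such $\phi$. Take $y^\dagger=\sum_i\sqrt{s_i/\lambda_i}\,v_i$ and $b=Ay^\dagger$. Each $y\in\mathcal K_k$ satisfies $y^\dagger-y=\phi(A^*A)y^\dagger$ for such a $\phi$. Hence $2f(y)=\sum_is_i\phi(\lambda_i)^2\ge\frac14$, whereas $2f(0)=1$.
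\qed

\subsection*{Proof of Theorem~\ref{thm:binary}}
Let $v=1-2y^\dagger$ on $\Omega$ and $v=0$ elsewhere. Then $\|v\|=1$ and
\[
\|v(\cdot+z)-v\|^2\le2\|v(\cdot+z)-v\|_{L^1}\lesssim(1+\mathrm{Per})|z| .
\]
For $y\in\C$, the error $d=y-y^\dagger$ satisfies $vd=|d|\le1$. Lemma~\ref{lem:sob}(c) with $t=\tau$ and \eqref{eq:equiv} give
\begin{equation}\label{eq:L1}
\|d\|^2\le\|d\|_{L^1}=\la v,d\ra\lesssim\sqrt\Lambda\,\|d\|_M .
\end{equation}
By \eqref{eq:equiv} again, $\|d\|_M^2\lesssim\|Ad\|^2+\tau\sqrt\Lambda\,\|d\|_M$. Put $\varepsilon_0=\eta^2+\tau^2\Lambda$. Since $\|Ad\|^2\le4f(y)+2\eta^2$, Young's inequality yields
\begin{equation}\label{eq:growth}
\|y-y^\dagger\|_M^2\lesssim f(y)+\varepsilon_0\qquad(y\in\C).
\end{equation}

By Theorem~\ref{thm:cycle}, the cycles achieve at least half of the best possible decrease of $q$ in \eqref{eq:plain}. Moreover $f(y)\le f(y_k)+\gamma_0q(y)$ by Lemma~\ref{lem:metric}. Comparing with $y_k+t(y^\dagger-y_k)$ and using convexity, we get for $t\in[0,1]$
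\[
f(y_{k+1})\le f(y_k)-\tfrac t2\big(f(y_k)-f(y^\dagger)\big)+\tfrac{\gamma_0t^2}4\|y_k-y^\dagger\|_M^2 .
\]
The choice $t=0$ shows that $f(y_k)$ is nonincreasing. While $f(y_k)\ge\varepsilon_0$, we have $f(y^\dagger)\le f(y_k)/2$, and \eqref{eq:growth} gives $\|y_k-y^\dagger\|_M^2\lesssim f(y_k)$. A small absolute $t$ then reduces $f$ by an absolute factor.

Since $\|A\|\lesssim1$, we have $f(y_0)\lesssim1+\eta^2\le\varepsilon_0/\tau^2$. So $f(y_k)\le\varepsilon_0$ after $O(\log(e/\tau))$ iterations. From then on, \eqref{eq:L1} and \eqref{eq:growth} give $\|y_k-y^\dagger\|_{L^1}\lesssim\sqrt{\Lambda\varepsilon_0}\le\sqrt\Lambda\,\eta+\Lambda\tau$.
\qed

\end{document}
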